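\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\PEHE}{\mathrm{PEHE}}
\newcommand{\Reg}{\mathfrak{R}}

\title{The Price of Nuisance Information in Selecting\\
Conditional Average Treatment Effect Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most metrics for selecting a Conditional Average Treatment Effect (CATE) estimator
use entire nuisance functions. The Distributionally Robust Metric of Huang et al.\
uses only the Kullback--Leibler (KL) radii between the two treatment groups. We
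determine how much a selector needs to know about the confounding. In our model,
outcomes and candidates are bounded, and an advisor who knows the propensity scores
but not the outcomes sends the selector $B$ nats. With $n$ validation units and $J$
candidates, the minimax excess mean squared error is
$(1+o(1))\sqrt{8V(B/n)\log J/n}$, where $V(R)$ is the least second moment of an
unbiased weight that carries at most $R$ nats about the propensity score. This holds
for every fixed nondegenerate propensity distribution with strict overlap, when
$J\to\infty$ and $\log J=o(\min\{n,B\})$. As $R\to\infty$, $V(R)$ tends to the
classical efficiency bound. As $R\to0$, $RV(R)$ tends to a constant whose largest
value, over mechanisms with radii at most $\epsilon$, is exactly $\epsilon$. We also
find the finite-sample minimax rate for all $(n,J,B,\epsilon)$, with a fixed treated
fraction and without strict overlap. Allowing a two-way exchange that can depend on
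the outcomes changes these results by at most a constant factor.
\end{abstract}

\section{Introduction}

A practitioner who has trained several CATE estimators cannot rank them by held-out
error, because treatment effects are never observed. The usual remedy is to build
surrogate labels from nuisance functions, such as the propensity score
\cite{schuler,curth,mahajan}. Huang, Leung, Wang, Li and Wu \cite{huang} proposed
to do without these functions. Their Distributionally Robust Metric (DRM) replaces
each counterfactual term of the risk by its worst case over a KL ball. All that it
needs to know about the confounding is the radius of the ball.

These two approaches are extremes. A radius is very little information, and the
resulting uncertainty does not shrink with the sample size. The propensity score
removes the bias, but it is a function of arbitrary complexity. This leads to our
question: \textbf{\textit{how much must a selector be told about the confounding in
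order to choose a good CATE estimator?}} There are two obstacles to an answer.

\paragraph{\textit{Challenge 1: Nuisance information needs a unit.}}
Counting functions or real parameters does not work, since one real number can
encode a function. We count messages. An \emph{advisor} knows how treatment was
assigned and sees all confounders of the validation units, including hidden ones.
The advisor sends one of at most $e^B$ messages to the \emph{selector}, who holds the
outcomes. One may think of a data custodian who releases weights in place of
confidential covariates, or of the outcome-free design stage of a study
\cite{rubin}. Some separation from the outcomes is necessary, as an advisor who knew
their law could simply name the best candidate. Nuisance-free selection is the case
$B=0$, and a known propensity score is the limit $B\to\infty$.

\paragraph{\textit{Challenge 2: The radius bounds the bias, but not evidently the
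cost of removing it.}}
A message may encode strata, matches, weights or any joint function of the sample.
A lower bound has to cover all of these. It is not clear in advance that the KL
divergence should appear in the answer at all. Indeed, the variance of inverse
propensity weighting is governed by the $\chi^2$ divergence.

\paragraph{Contributions.}
Outcomes and candidates take values in $[-1,1]$ throughout, and no smoothness is
assumed. (1) For each nondegenerate propensity distribution with strict overlap, we
find the minimax regret with its exact constant, as $J\to\infty$ with
$\log J=o(\min\{n,B\})$ (Theorem~\ref{thm:exact}). (2) When $B=o(n)$ this regret is
asymptotic to $\sqrt{8\kappa\log J/B}$. We identify the price $\kappa$ for every such
distribution. Its largest value at radius $\epsilon$ is $\epsilon$, attained by a
family of logistic mechanisms (Theorem~\ref{thm:price}). (3) Assuming only positivity,
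a fixed treated fraction and radii at most $\epsilon$, we show that the minimax regret
has order
\begin{equation}\label{eq:psi}
\psi:=\min\left\{1,\ \sqrt{\frac{\log J}{n}}
+\frac{\epsilon}{\log(2+n\epsilon/\log J)}
+\sqrt{\frac{\epsilon\log J}{B+\log J}}\right\}
\end{equation}
for all values of the four parameters (Theorem~\ref{thm:finite}). (4) In both
settings, a two-way exchange with the same budget improves the regret by at most a
constant factor (Theorems~\ref{thm:finite} and~\ref{thm:inter}).

\section{Background of CATE Estimator Selection}

Each of $n$ i.i.d.\ validation units has covariates $X\in[0,1]^d$ with $d\ge2$, hidden
confounders $U$ (possibly absent), a treatment $T\in\{0,1\}$ and potential outcomes
$Y^0,Y^1\in[-1,1]$. The propensity score is $\pi:=P(T=1\mid X,U)$, and the CATE is
$\tau(X):=\E[Y^1-Y^0\mid X]$. Logarithms are natural, and $a\wedge b:=\min\{a,b\}$.

\begin{assumption}[Consistency, positivity and latent unconfoundedness]\label{ass}
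We have $Y=Y^T$, $0<\pi<1$, and $(Y^0,Y^1)\perp\!\!\!\perp T\mid(X,U)$.
\end{assumption}

The candidates are fixed functions $\hat\tau_1,\dots,\hat\tau_J:[0,1]^d\to[-1,1]$, with
$J\ge2$. Their risk is the Precision of Estimating Heterogeneous Effects (PEHE):
\begin{equation}\label{eq:pehe}
\PEHE(\hat\tau):=\E(\hat\tau(X)-\tau(X))^2
=\E[\hat\tau(X)^2-2\hat\tau(X)\alpha Y]+\zeta,
\qquad \alpha:=\frac T\pi-\frac{1-T}{1-\pi},
\end{equation}
where $\zeta=\E\tau(X)^2$. The \emph{regret} of a selector is
$\E\,\PEHE(\hat\tau_{select})-\min_j\PEHE(\hat\tau_j)$. The criterion in \cite{huang}
uses square roots of the risks. Since $\PEHE\le9$, our lower bounds, divided by $6$,
also hold on that scale.

Let $u_t:=P(T=t)$. Let $\nu$ be the law of $\pi$, and $\nu_t$ its law given $T=t$. Put
$w_t:=d\nu_{1-t}/d\nu_t$. By Bayes' rule,
\begin{equation}\label{eq:alpha}
\alpha=(2T-1)\Big(1+\frac{u_{1-T}}{u_T}\,w_T(\pi)\Big).
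\end{equation}
The \emph{radii} are $\epsilon_t:=\KL(\nu_{1-t}\|\nu_t)$. As $\pi$ is sufficient for
$T$, they are also the divergences between the laws of $(X,U)$ in the two groups. When
$U$ is absent they are the ideal ambiguity radii of \cite{huang}.

\begin{definition}[Selection with budget $B$]
Both parties know the candidates and the model class. Both see $(X_i,T_i)_{i\le n}$
and a random seed $\omega$ independent of the data. The advisor also knows the law of
$(X,U,T)$ and sees $(U_i)_{i\le n}$. The selector also sees $(Y_i)_{i\le n}$. In a
\emph{one-way} protocol, the advisor sends a message $M$ from a set of size at most
$e^B$. In a \emph{two-way} protocol, the parties speak in turns according to a protocol
tree with at most $e^B$ leaves, and $M$ is the transcript. The selector then picks a
candidate.
\end{definition}

For a class $\mathcal P$ of laws, define
\[
\Reg(\mathcal P):=\sup_{\hat\tau_1,\dots,\hat\tau_J}\ \inf_{\text{one-way protocols}}\
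\sup_{P\in\mathcal P}\ \text{regret}.
\]
Define $\Reg^{\leftrightarrow}(\mathcal P)\le\Reg(\mathcal P)$ in the same way with
two-way protocols. We study two classes of laws satisfying Assumption~\ref{ass}.
\begin{itemize}
\item $\mathcal P_\nu$ contains those for which $\pi$ has law $\nu$. We call $\nu$
\emph{regular} if it has compact support in $(0,1)$ and is not a point mass. In this
class the selector knows both radii exactly, at no cost.
\item $\mathcal P_{u,\epsilon}$ contains those with $u_1=u$ and
$\epsilon_0,\epsilon_1\le\epsilon$. Here $\pi$ may come arbitrarily close to $0$ or $1$.
\end{itemize}
The upper bounds below allow hidden confounders. The lower bounds in
Section~\ref{sec:main} hold even on the subclasses where $U$ is absent
(Lemma~\ref{lem:nohidden}).

\section{Related Work}

\paragraph{CATE estimator selection.}
Selection metrics are compared empirically in \cite{schuler,curth,mahajan}. Lan and
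Syrgkanis \cite{lan} prove oracle inequalities whose remainders involve products of
nuisance errors, and Guo and Gao \cite{guo} treat selection as an inference problem.
Minimax rates for CATE estimation under smoothness are studied in
\cite{kennedy,liu,hou}. These works do not limit the amount of nuisance information.
The two ends of our trade-off reflect known phenomena. Robins and Ritov \cite{robins}
showed that uniform consistency fails when the propensity score is unknown and
unrestricted, and Lemma~\ref{lem:nohidden} uses their idea of hiding a confounder in a
rough function. The efficiency bound at the other end is due to Hahn \cite{hahn}. The
logarithmic term in \eqref{eq:psi} is related to slow rates under weak overlap
\cite{khan} and to the sample size needed for importance sampling \cite{chatterjee}.

\paragraph{Inference under communication constraints.}
Testing and estimation with the variables split between two parties go back to
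\cite{ahlswede,zhang}. The closest work is by Hadar, Liu, Polyanskiy and Shayevitz
\cite{hadar}, who found the optimal error for estimating one correlation, between
Gaussian or symmetric binary variables, from unlimited samples. Here the outcome
regression is an unknown function, the propensity distribution is general, and the
sample size is finite. Lemma~\ref{lem:inter} follows their strategy, with the
conditioning of Braverman and Rao \cite{braverman}. Sub-Gaussian scores are used to
bound information in \cite{barnes}, and their duality with the KL divergence is due to
Bobkov and G\"otze \cite{bobkov}. Our encoder is a form of rejection sampling with shared
randomness \cite{harsha}. Unbiased random quantization is familiar from gradient
compression \cite{alistarh}. The sharp lower bound uses the change of measure of
\cite{gu,tyagi}. To our knowledge, the results of Section~\ref{sec:main} are new.

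\section{The Price of Nuisance Information}\label{sec:main}

We first find the exact trade-off between information and regret
(Section~\ref{sec:exact}). We then relate it to the ambiguity radius
(Section~\ref{sec:radius}).

\subsection{Capturing the Trade-off between Information and Regret}\label{sec:exact}

In \eqref{eq:pehe} we may replace $\alpha$ by any random weight $W$ that is drawn given
$(\pi,T)$ and has conditional mean $\alpha$. A noisier weight says less about $\pi$ and
is therefore cheaper to send.

\begin{definition}[Information--variance function]
For $R>0$, let
\[
V(R):=\inf\big\{\E W^2:\ \E[W\mid\pi,T]=\alpha,\ \ I(W;\pi\mid T)\le R\big\},
\]
where $I$ denotes mutual information. This function depends only on $\nu$.
\end{definition}

\begin{theorem}\label{thm:exact}
Fix a regular $\nu$. Along any sequence of $(n,J,B)$ with $J\to\infty$ and
$\log J=o(n\wedge B)$,
\[
\Reg(\mathcal P_\nu)=(1+o(1))\sqrt{\frac{8\,V(B/n)\log J}{n}}.
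\]
The upper bound does not require $J\to\infty$. The proof is in
Appendix~\ref{app:exact}.
\end{theorem}

The ratio $B/n$ is unrestricted, so the theorem covers budgets far below one bit per
unit. The optimal protocol is built in two steps.

\paragraph{Step 1: A metric with noisy weights.}
Given weights $W_1,\dots,W_n$, the selector minimizes
\begin{equation}\label{eq:metric}
\mathcal R^{W}(\hat\tau):=\frac1n\sum_{i=1}^n
\big(\hat\tau(X_i)^2-2\hat\tau(X_i)W_iY_i\big).
\end{equation}
We take $W_i=W(Z_i,T_i)$. Ideally the symbols $Z_i$ are drawn independently from a
kernel $K(\cdot\mid\pi_i,T_i)$. We call this the \emph{ideal law}.

\paragraph{Step 2: Sending all weights with one index.}
The seed supplies a list of symbol vectors drawn from a reference kernel
$K_0(\cdot\mid T_i)$. The advisor points to one that could have come from the ideal law.
Algorithm~\ref{alg} gives the details. The message depends on the data only through
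$(\pi_i,T_i)_{i\le n}$, and it does not use the candidates' predictions.

\begin{algorithm}[t]
\caption{CATE estimator selection with coded weights}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Kernels $K$ and $K_0$, a map $W(z,t)$, a threshold $\Theta\ge1$ and a budget $B$.
\STATE Using the seed, both parties draw $N=\lfloor e^B\rfloor-1$ independent codewords
from $\bigotimes_iK_0(\cdot\mid T_i)$.
\STATE The advisor forms
$\Lambda(z):=\prod_i\frac{dK(\cdot\mid\pi_i,T_i)}{dK_0(\cdot\mid T_i)}(z_i)$ and the mean
$p$ of $\Lambda\wedge\Theta$ under the codeword law.
\STATE With probability $1-p$ the advisor sends ``fail''. Otherwise the advisor accepts
each codeword $z$ with probability $1\wedge(\Lambda(z)/\Theta)$ and sends the first
accepted index, or ``fail'' if there is none.
\STATE The selector sets $W_i=W(z_i,T_i)$ for the received codeword, or
$W_i=(2T_i-1)/u_{T_i}$ after ``fail''.
\ENSURE A candidate that minimizes $\mathcal R^W$ in \eqref{eq:metric}.
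\end{algorithmic}
\end{algorithm}

\subsection{Establishing the Ambiguity Radius as a Price}\label{sec:radius}

For a law $\rho$, let $\mathcal F(\rho)$ be the set of bounded functions $f$ with
$\E_\rho e^{\lambda f}\le e^{\lambda^2/4}$ for all real $\lambda$. Such functions have
mean zero under $\rho$. Define
\[
\delta_t:=\sup_{f\in\mathcal F(\nu_t)}(\E_{\nu_{1-t}}f)^2,\qquad
\kappa:=\big(u_1\sqrt{\delta_0}+u_0\sqrt{\delta_1}\big)^2,\qquad
V_\infty:=\E\alpha^2=\E\frac1{\pi(1-\pi)}.
\]
The last quantity is Hahn's bound for unit outcome variances and a constant effect.

\begin{theorem}\label{thm:price}
Let $\nu$ be regular. Then $\kappa>0$ and, for every $R>0$,
\[
\max\{V_\infty,\ \kappa/R\}\le V(R)\le V_\infty+\kappa/R.
\]
Moreover $\kappa\le(u_1\sqrt{\epsilon_0}+u_0\sqrt{\epsilon_1})^2$. Suppose that
$\pi=P(T=1\mid\xi_1,\dots,\xi_m)$ for binary confounders that are independent given
$T$, with $P(\xi_l\ne T\mid T)=p_l\in(0,1/2)$. Then the assignment is logistic and
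$\kappa=\epsilon_0=\epsilon_1$. The proof is in Appendix~\ref{app:price}.
\end{theorem}

One such confounder can produce any positive radius. Thus, when $B=o(n)$ in
Theorem~\ref{thm:exact},
\begin{equation}\label{eq:price}
\Reg(\mathcal P_\nu)=(1+o(1))\sqrt{\frac{8\kappa\log J}{B}},\qquad
\max_{\nu\text{ regular}:\ \epsilon_0,\epsilon_1\le\epsilon}\kappa=\epsilon.
\end{equation}
In this regime, regret $r$ costs $(1+o(1))\,8\epsilon\log J/r^2$ nats for the worst
mechanism of radius $\epsilon$. The cost does not depend on the dimension or on the
complexity of the propensity function.

The next result is uniform over mechanisms and needs neither strict overlap nor
asymptotics.

\begin{theorem}\label{thm:finite}
For each $u\in(0,1)$ there are constants $c_u,C_u>0$ such that, for all $n\ge1$,
$J\ge2$, $B\ge0$ and $\epsilon>0$, with $\psi$ as in \eqref{eq:psi},
\[
c_u\psi\le\Reg^{\leftrightarrow}(\mathcal P_{u,\epsilon})
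\le\Reg(\mathcal P_{u,\epsilon})\le C_u\psi.
\]
The proof is in Appendix~\ref{app:finite}.
\end{theorem}

The three terms of $\psi$ come from sampling noise, from regions where one group is
nearly absent, and from limited information. The upper bound uses a simple kernel:
$Z_i$ is Poisson with mean proportional to a truncation of $w_{T_i}(\pi_i)$.

\paragraph{Discussion on access to the outcomes.}
In a two-way protocol the selector can describe the outcomes, or ask about units chosen
by their outcomes. Theorem~\ref{thm:finite} shows that this does not improve the rate
over $\mathcal P_{u,\epsilon}$. The same is true for each regular mechanism separately.

\begin{theorem}\label{thm:inter}
Fix a regular $\nu$. Along any sequence with $J\ge2$ and $\log J=o(n\wedge B)$, we
eventually have
\[
\Reg^{\leftrightarrow}(\mathcal P_\nu)\ge\frac1{70}\sqrt{\frac{V(B/n)\log J}{n}}.
\]
The proof is in Appendix~\ref{app:inter}.
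\end{theorem}

\section{Comparison with Existing Approaches}

\paragraph{Nuisance-free metrics.}
The DRM has budget $B=0$. So does any metric whose nuisances are fitted on the
validation data alone. By Theorem~\ref{thm:finite}, all of them have worst-case regret
of order at least $1\wedge\sqrt\epsilon$ over $\mathcal P_{u,\epsilon}$, at every sample
size. Very little information changes this. For fixed $u$, $\epsilon$ and $J$, the
minimax regret tends to zero as soon as $n,B\to\infty$. A budget of order $\log^2n$ is
necessary and sufficient to match the rate $1/\log n$ that an unlimited budget gives in
this class.

\paragraph{Randomized validation.}
A balanced trial with $m$ units has minimax regret $(1+o(1))\sqrt{32\log J/m}$ when
$J\to\infty$ and $\log J=o(m)$. This follows from the proof of Theorem~\ref{thm:exact}
with $\pi\equiv1/2$ and $W=\alpha$. Under that theorem's conditions, an observational
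sample with $B$ nats of advice is therefore worth a trial of size $4n/V(B/n)$. In the
regime of \eqref{eq:price}, one randomized unit costs $\kappa/4\le\epsilon/4$ nats.

\paragraph{Proxies and strata.}
Information about confounding often arrives unit by unit, as a noisy proxy or as a
propensity stratum \cite{rosenbaum}. The function $V$ limits such reports too.

\begin{proposition}\label{prop:reports}
Fix a regular $\nu$. Suppose that, in place of a message, the selector receives reports
$Z_i$ drawn independently from a fixed kernel given $(\pi_i,T_i)$. Consider the
worst-case regret over candidates and over $\mathcal P_\nu$.
\begin{enumerate}
\item If $I(Z;\pi\mid T)\le R$ for a fixed $R>0$, and $\log J=o(n)$, it is eventually at
least $\frac15\sqrt{V(R)\log J/n}$.
\item If $Z$ is a function of $(\pi,T)$, and $\alpha$ is not almost surely a function of
$(Z,T)$, it is at least a positive constant independent of $n$ and $J$.
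\end{enumerate}
The proof is in Appendix~\ref{app:reports}.
\end{proposition}

For a continuous $\nu$, reporting propensity quintiles thus uses $n\log5$ nats and leaves
constant worst-case regret. Coded weights have vanishing regret whenever
$\log J=o(n\wedge B)$.

\section{Conclusion}

We have measured how much a CATE selector must know about the confounding when outcomes
and candidates are bounded. For regular mechanisms and large candidate pools, randomized
unbiased weights are asymptotically optimal among all one-way protocols. The KL radius,
which enters the DRM as a bound on bias, is also the worst-case price of removing that
bias.

\paragraph{Limitations and future work.}
The advisor is assumed to know the propensity scores, so the cost of learning them is
not counted. The results are minimax over unrestricted outcome laws, and structure in
the outcomes can reduce the need for advice. The exact constant is proved only for
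one-way protocols, regular $\nu$ and $J\to\infty$. We do not know it for two-way
protocols or fixed $J$. Algorithm~\ref{alg} uses an exponentially long list, and we have
not studied efficient codes or run experiments.

\begin{thebibliography}{99}\small
\bibitem{ahlswede} R. Ahlswede and I. Csisz\'ar. Hypothesis testing with communication constraints. \emph{IEEE Trans. Inf. Theory}, 1986.
\bibitem{alistarh} D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
\bibitem{barnes} L. P. Barnes, Y. Han and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem{berend} D. Berend and A. Kontorovich. On the concentration of the missing mass. \emph{Electron. Commun. Probab.}, 2013.
\bibitem{bobkov} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 1999.
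\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{braverman} M. Braverman and A. Rao. Information equals amortized communication. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{chatterjee} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 2018.
\bibitem{curth} A. Curth and M. van der Schaar. In search of insights, not magic bullets: Towards demystification of the model selection dilemma in heterogeneous treatment effect estimation. \emph{ICML}, 2023.
\bibitem{gu} W. Gu and M. Effros. A strong converse for a collection of network source coding problems. \emph{ISIT}, 2009.
\bibitem{guo} J. Guo and Z. Gao. Reliable selection of heterogeneous treatment effect estimators. arXiv:2511.18464, 2025.
\bibitem{hadar} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.
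\bibitem{hahn} J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 1998.
\bibitem{harsha} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{hou} Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
\bibitem{huang} Y. Huang, C. H. Leung, S. Wang, Y. Li and Q. Wu. Unveiling the potential of robustness in selecting conditional average treatment effect estimators. \emph{NeurIPS}, 2024. arXiv:2402.18392.
\bibitem{kearns} M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. \emph{UAI}, 1998.
\bibitem{kennedy} E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.}, 2024.
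\bibitem{khan} S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 2010.
\bibitem{lan} H. Lan and V. Syrgkanis. Causal Q-aggregation for CATE model selection. \emph{AISTATS}, 2024.
\bibitem{liu} S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.
\bibitem{mahajan} D. Mahajan, I. Mitliagkas, B. Neal and V. Syrgkanis. Empirical analysis of model selection for heterogeneous causal effect estimation. \emph{ICLR}, 2024.
\bibitem{robins} J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 1997.
\bibitem{rosenbaum} P. R. Rosenbaum and D. B. Rubin. Reducing bias in observational studies using subclassification on the propensity score. \emph{JASA}, 1984.
\bibitem{rubin} D. B. Rubin. For objective causal inference, design trumps analysis. \emph{Ann. Appl. Stat.}, 2008.
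\bibitem{schuler} A. Schuler, M. Baiocchi, R. Tibshirani and N. Shah. A comparison of methods for model selection when estimating individual treatment effects. arXiv:1804.05146, 2018.
\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{tyagi} H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{zhang} Z. Zhang and T. Berger. Estimation via compressed information. \emph{IEEE Trans. Inf. Theory}, 1988.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Auxiliary Results}

\subsection{Standard Inequalities}

Let $k(m)=\sum_{l\ge1}m^{2l}/(2l(2l-1))$ be the KL divergence of a random sign with mean
$m$ from a fair sign. Then $m^2/2\le k(m)\le\min\{m^2,\ m^2/2+m^4\}$.

The Donsker--Varadhan inequality states that
$\E_{\rho'}g\le\KL(\rho'\|\rho)+\log\E_\rho e^g$. For $f\in\mathcal F(\rho)$ it gives
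\begin{equation}\label{eq:dv}
(\E_{\rho'}f)^2\le\KL(\rho'\|\rho),\qquad
\E_{\rho'}f^2\le2\KL(\rho'\|\rho)+\log2.
\end{equation}
For the first bound, take $g=\lambda f$ and optimize over $\lambda$. For the second, take
$g=f^2/2$ and note that $\E_\rho e^{f^2/2}=\E e^{Gf}\le\E e^{G^2/4}=\sqrt2$, where $G$ is
an independent standard normal.

We use Bernstein's maximal inequality \cite[Theorem 2.10 and Corollary 2.6]{blm}. If each
of $D_1,\dots,D_J$ is a sum of independent centered terms bounded by $b$, with total
variance at most $v$, then
\begin{equation}\label{eq:max}
\E\max_jD_j\le\sqrt{2v\log J}+\tfrac13b\log J.
\end{equation}
The same bound holds for sums of independent centered Poisson variables with coefficients
in $[-b,b]$, since they obey the same bound on the moment generating function. For
absolute values, replace $J$ by $2J$.

Finally, let $\varphi(w):=w\log w-w+1$. The divergence of $\mathrm{Poisson}(qw)$ from
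$\mathrm{Poisson}(q)$ is $q\varphi(w)$. There is an absolute constant $C$ such that, for
$L\ge e^2$,
\begin{equation}\label{eq:phi}
\varphi(w)\ge\tfrac12w\log w\quad(w\ge e^2),\qquad
w\log^2w\le C(\log L)\,\varphi(w)\quad(0\le w\le L).
\end{equation}
The second bound follows from the first on $[e^2,L]$. On $[0,e^2]$, the ratio
$w\log^2w/\varphi(w)$ extends continuously and so is bounded.

\subsection{The Encoder}

\begin{lemma}\label{lem:code}
In Algorithm~\ref{alg}, given the data, the sub-probability law of the received codeword
is dominated by the ideal law. Also,
$P(\mathrm{fail})\le P_{ideal}(\Lambda>\Theta)+\Theta/N$.
\end{lemma}
\begin{proof}
Condition on the data. Each codeword is accepted with probability $p/\Theta$, and an
accepted codeword has density $(\Lambda\wedge\Theta)/p$ with respect to the codeword law.
The received codeword therefore has density
$(1-(1-p/\Theta)^N)(\Lambda\wedge\Theta)\le\Lambda$. Its total mass is at least
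$p-pe^{-Np/\Theta}\ge p-\Theta/N$. Finally, $1-p$ is the mean of $(\Lambda-\Theta)_+$
under the codeword law, which is at most the ideal probability that $\Lambda>\Theta$.
\end{proof}

The excess risk is nonnegative. Hence the regret incurred outside the failure event is at
most the regret under the ideal law.

\subsection{A Family of Hard Instances}\label{app:hard}

Fix $\nu$, a bounded function $f(\pi,t)$ with $\E[\alpha f]>0$, and $\theta>0$ with
$\theta\|f\|_\infty\le1$. Let $X$ be uniform on $[0,1]^d$. Let $U$ be uniform on $[0,1]$
and independent of $X$, and let $\pi$ be the $U$-quantile of $\nu$. The candidates are the
first $J$ Rademacher functions of the first coordinate of $X$. They are orthonormal and
take values $\pm1$.

Under $P_j$, the variables $T,Y^0,Y^1$ are independent given $(X,U)$, and $Y^t$ is a sign
with mean $\theta\hat\tau_j(X)f(\pi,t)$. Under $P_0$ the signs are fair. The law of
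$(X,U,T)$ is the same in all cases. By \eqref{eq:pehe}, under $P_j$ each candidate other
than $\hat\tau_j$ has excess risk
\begin{equation}\label{eq:gap}
2\theta\,\E[\alpha f].
\end{equation}
In the lower bounds we move all private randomness into the seed, so that protocols are
deterministic given $\omega$.

\begin{lemma}\label{lem:fano}
Suppose that, for every $j$, the law of the selector's observations under $P_j$ has
divergence at most $\frac16\log J$ from their law under $P_0$. Then the regret, averaged
over $j$, is at least $\frac12\theta\,\E[\alpha f]$.
\end{lemma}
\begin{proof}
Let $s$ be the average probability of picking $j$ under $P_j$. Under $P_0$ the
corresponding average is $1/J$. By data processing,
$\KL(\mathrm{Bern}(s)\|\mathrm{Bern}(1/J))\le\frac16\log J$. At $s=3/4$, the left side
exceeds $0.13$ when $J=2$ and exceeds $\frac34\log J-0.57$ when $J\ge3$. Both values exceed
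$\frac16\log J$. So $s<3/4$, and \eqref{eq:gap} gives the claim.
\end{proof}

\begin{lemma}\label{lem:nohidden}
A lower bound on the average regret over $P_1,\dots,P_J$, valid for all one-way (or all
two-way) protocols, also bounds the corresponding minimax regret over the laws in
$\mathcal P_\nu$ that have no hidden confounder.
\end{lemma}
\begin{proof}
Let $X'$ be the second coordinate of $X$. For shifts $\eta_0,\dots,\eta_{m-1}\in[0,1)$,
replace $U$ by the fractional part of $mX'+\eta_{\lfloor mX'\rfloor}$. This is a function
of $X$. It is uniform and independent of the first coordinate. So the new laws lie in
$\mathcal P_\nu$, have no hidden confounder, and satisfy \eqref{eq:gap}.

Draw the shifts independently and uniformly. With probability at least $1-n^2/m$, the
values $\lfloor mX_i'\rfloor$ are distinct. On this event the $U_i$ are i.i.d.\ uniform
given the covariates, as in the original family. An advisor in the original family can
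then generate shifts with the correct conditional law: solve for those of the occupied
cells and draw the rest afresh. Any protocol for the new laws thus yields one for the
original family whose average regret differs by at most $9n^2/m$. Let $m\to\infty$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

Since $\nu$ is not a point mass, $\nu_0\ne\nu_1$. Centered indicators belong to
$\mathcal F(\nu_t)$ by Hoeffding's lemma, so $\delta_t>0$. By \eqref{eq:dv},
$\delta_t\le\epsilon_t$. This proves the two bounds on $\kappa$.

\paragraph{Lower bound on $V$.}
Let $W$ be feasible. Jensen's inequality gives $\E W^2\ge V_\infty$. Write $\E_t$ for
expectation given $T=t$, and put $I_t:=I(W;\pi\mid T=t)$. For $f\in\mathcal F(\nu_t)$,
\eqref{eq:alpha}, the Cauchy--Schwarz inequality and \eqref{eq:dv} give
\[
\Big(\frac{u_{1-t}}{u_t}\E_{\nu_{1-t}}f\Big)^2=(\E_t[Wf])^2
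\le\E_tW^2\cdot\E_t\big(\E_t[f\mid W]\big)^2\le I_t\,\E_tW^2.
\]
Hence $\E W^2\ge\sum_tu_{1-t}^2\delta_t/(u_tI_t)$. Since $\sum_tu_tI_t\le R$, this is at
least $\kappa/R$ by Cauchy--Schwarz.

\paragraph{Upper bound on $V$.}
Fix $t$. For a bounded density $r$ with respect to $\nu_t$, put $D(r):=\E_t\varphi(r)$. For
a bounded centered function $h$, define the seminorm
\[
\|h\|_*:=\inf\Big\{\sum_a|z_a|\sqrt{D(r_a)}:\ h=\sum_az_a(r_a-1)\Big\},
\]
where the sums are finite and the $r_a$ are bounded densities. Taking $r=1+h/z$ with $z$
large, and using $D(r)\le\E_t(r-1)^2$, shows that $\|h\|_*\le\|h\|_{L^2(\nu_t)}$.

The function $w_t$ is bounded because $\nu$ is regular. By the Hahn--Banach and Riesz
theorems, there is a centered $f\in L^2(\nu_t)$ with $\E_t[fw_t]=\|w_t-1\|_*$ and
$|\E_t[fr]|\le\sqrt{D(r)}$ for every bounded density $r$. Let $f_m\to f$ in $L^2(\nu_t)$ be
conditional expectations of $f$ on finite partitions. For the density
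$r\propto e^{\lambda f_m}$ we have $\E_t[f_mr]=\E_t[fr]$, and so
\[
\log\E_te^{\lambda f_m}=\lambda\E_t[fr]-D(r)\le|\lambda|\sqrt{D(r)}-D(r)\le\lambda^2/4.
\]
Thus $f_m\in\mathcal F(\nu_t)$. Letting $m\to\infty$ gives $\|w_t-1\|_*\le\sqrt{\delta_t}$.

Take a representation $w_t-1=\sum_az_a(r_a-1)$ without zero terms, and let
$s_t:=\sum_a|z_a|\sqrt{D(r_a)}$. Given a number $R_t>0$, set
$q_a:=R_t|z_a|/(s_t\sqrt{D(r_a)})$. Draw independent
$Z_a\sim\mathrm{Poisson}(q_ar_a(\pi))$, and put
\[
\hat w_t:=1+\sum_az_a(Z_a/q_a-1).
\]
Its conditional mean is $w_t(\pi)$, and its average conditional variance is
$\sum_az_a^2/q_a=s_t^2/R_t$. Comparison with independent $\mathrm{Poisson}(q_a)$ variables
shows that $I(\hat w_t;\pi\mid T=t)\le\sum_aq_aD(r_a)=R_t$. Substituting $\hat w_t$ for
$w_t$ in \eqref{eq:alpha} gives an unbiased weight with
\[
\E W^2=V_\infty+\sum_t\frac{u_{1-t}^2s_t^2}{u_tR_t}.
\]
Choose $u_tR_t$ proportional to $u_{1-t}s_t$, with sum $R$, and let $s_t$ decrease to
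$\|w_t-1\|_*$. This gives $V(R)\le V_\infty+\kappa/R$.

\paragraph{The case of equality.}
Put $\ell_l:=\log((1-p_l)/p_l)$. The log-odds of $\pi$ equal a constant plus
$2\sum_l\ell_l\xi_l$, and both radii equal $\epsilon:=\sum_l(1-2p_l)\ell_l$. The
Kearns--Saul inequality \cite{kearns,berend} states that, for $\xi\sim\mathrm{Bern}(p)$ and
all real $\lambda$,
\[
\log\E e^{\lambda(\xi-p)}\le\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}.
\]
Therefore
\begin{equation}\label{eq:witness}
f:=\epsilon^{-1/2}\sum_l\ell_l(\xi_l-p_l),
\end{equation}
which is a function of $\pi$, belongs to $\mathcal F(\nu_0)$. Its mean under $\nu_1$ is
$\sqrt\epsilon$. So $\delta_0=\epsilon$, and $\delta_1=\epsilon$ by symmetry. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Put $R:=B/n$ and fix $\gamma\in(0,1/10)$. In this subsection, constants $C$ depend only on
$\nu$ and $\gamma$.

\paragraph{A finite dual problem.}
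Let $\Delta^2:=\gamma^3(4\wedge\kappa)$. Partition the support of $\nu$ into finitely many
cells of positive mass, and let $S$ consist of $T$ and the cell containing $\pi$. By strict
overlap, we can choose the partition so that $\alpha_S:=\E[\alpha\mid S]$ satisfies
$|\alpha-\alpha_S|\le\Delta$. Let $\mathcal S$ be the range of $S$, let $\mu$ be its law,
and let $\mu_t$ be its law given $T=t$. Inner products are in $L^2(\mu)$.

A \emph{splitting} is the law of a random distribution $\rho$ on $\mathcal S$ such that
$\E\rho=\mu$ and each realization is supported in one group $t(\rho)$. Its \emph{cost} is
$\E\KL(\rho\|\mu_{t(\rho)})$. It defines a positive semidefinite operator $A$ by
$\langle f,Af\rangle=\E\rho(f)^2$, where $\rho(f):=\E_\rho f$. The cost and the operator are
linear and weakly continuous in the splitting. Hence the operators of splittings with cost
at most $R$ form a compact convex set $\mathcal A(R)$. Define
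\[
G_f(R):=\max_{A\in\mathcal A(R)}\langle f,Af\rangle,\qquad
V_S(R):=\max_{f\ne0}\frac{\langle\alpha_S,f\rangle^2}{G_f(R)}.
\]
Mixing splittings shows that $G_f$ is concave on $[0,\infty)$. It is nonnegative, so
$G_f(R)/R$ is nonincreasing. The \emph{erasure splitting} reveals $S$ with probability
$b=1\wedge(R/\log|\mathcal S|)$, and reveals only $T$ otherwise. It has cost at most $R$,
and its operator is at least $b$ times the identity. In particular,
\begin{equation}\label{eq:Glower}
G_f(R)\ge(R\wedge1)\|f\|_\infty^2/C.
\end{equation}

\begin{lemma}\label{lem:dual}
For every $R>0$ we have $(1-5\gamma)V(R)\le V_S(R)\le V(R)$. Moreover, there are kernels
$K,K_0$ and a weight $W=W(Z,T)$ such that $\lambda:=dK/dK_0\le C$ and, under the ideal law,
\[
\E[W\mid\pi,T]=\alpha,\quad
\E\log\lambda\le(1-\gamma)R,\quad
|W|\le\frac{C}{R\wedge1},\quad
\E W^2\le(1+O(\gamma))V(R).
\]
The constant in $O(\gamma)$ is absolute.
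\end{lemma}
\begin{proof}
Let $W$ be feasible for $V(R)$. The posterior $\rho$ of $S$ given $(W,T)$ is a splitting of
cost at most $R$, and $\langle\alpha_S,f\rangle=\E[W\rho(f)]$. Cauchy--Schwarz gives
$V_S(R)\le V(R)$.

Now put $R':=(1-2\gamma)R$. The expression $2\langle\alpha_S,f\rangle-\langle f,Af\rangle$
is continuous, affine in $A$ and concave in $f$. By the minimax theorem \cite{sion},
\[
\min_{A\in\mathcal A(R')}\sup_f\{2\langle\alpha_S,f\rangle-\langle f,Af\rangle\}
=\sup_f\{2\langle\alpha_S,f\rangle-G_f(R')\}=V_S(R')\le\frac{V_S(R)}{1-2\gamma}.
\]
Mix a minimizing splitting with the erasure splitting for $R'$, with weights $1-\gamma$ and
$\gamma$. The resulting operator $A$ is invertible, and $h:=A^{-1}\alpha_S$ satisfies
\[
\|h\|_\infty\le\frac C{R\wedge1},\qquad
\langle h,Ah\rangle=\sup_f\{2\langle\alpha_S,f\rangle-\langle f,Af\rangle\}
\le\frac{V_S(R)}{(1-\gamma)(1-2\gamma)}.
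\]
Given $S=s$ in group $t$, draw $\rho$ with density $\rho(s)/\mu_t(s)$ with respect to this
splitting conditioned on $t(\rho)=t$. The density is bounded by $C$, and its expected
logarithm is the cost, which is at most $R'$. The weight $W':=\rho(h)$ has
$\E[W'\mid S]=Ah=\alpha_S$ and $\E W'^2=\langle h,Ah\rangle$.

Independently given $(\pi,T)$, draw $W''\in\{-a,a\}$ with mean $\alpha-\alpha_S$, where
$a:=\Delta/\sqrt{\gamma(R\wedge1)}$. With respect to a fair sign, its density is at most $2$
and its divergence is at most $\Delta^2/a^2\le\gamma R$. Theorem~\ref{thm:price} gives
$V(R)\ge(4\wedge\kappa)/(R\wedge1)$, so $a^2\le\gamma^2V(R)$.

Take $Z=(\rho,W'')$ and $W=W'+W''$, and let $K_0$ be the product of the two reference laws.
Then $I(W;\pi\mid T)\le\E\log\lambda\le(1-\gamma)R$. So $W$ is feasible, and
\[
\sqrt{V(R)}\le\sqrt{\E W^2}\le\sqrt{\frac{V_S(R)}{(1-\gamma)(1-2\gamma)}}+\gamma\sqrt{V(R)}.
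\]
The remaining claims follow from this and $V_S(R)\le V(R)$.
\end{proof}

\paragraph{Upper bound.}
Run Algorithm~\ref{alg} with the kernels of Lemma~\ref{lem:dual} and
$\Theta=e^{(1-\gamma/2)B}$. Under the ideal law, $\log\Lambda$ is a sum of i.i.d.\ terms with
total mean at most $(1-\gamma)B$. By \eqref{eq:phi}, $\E\log^2\lambda\le C\,\E\log\lambda$,
so its variance is at most $CB$. Chebyshev's inequality and Lemma~\ref{lem:code} give
$P(\mathrm{fail})\le C/B$ for large $B$.

Under the ideal law, $\mathcal R^W(\hat\tau_j)$ has mean $\PEHE(\hat\tau_j)-\zeta$. To bound
its variance, let $s:=\E[W^2\mid X]^{1/2}$ and $y:=|\hat\tau_j(X)|$. Since $|\alpha|\ge1$, we
have $s\ge1\ge y$, and hence $1-y^2+2ys\le2s$. By the conditional Minkowski inequality,
\[
\mathrm{Var}(\hat\tau_j^2-2\hat\tau_jWY)\le\E(1-\hat\tau_j^2+2\hat\tau_jWY)^2\le4\E W^2.
\]
Let $D_j:=\PEHE(\hat\tau_j)-\zeta-\mathcal R^W(\hat\tau_j)$, and let $j^*$ be a best index.
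The excess risk is at most $\max_jD_j-D_{j^*}$, and $\E D_{j^*}=0$. By \eqref{eq:max}, the
regret of the algorithm is at most
\[
\sqrt{\frac{8(1+O(\gamma))V(R)\log J}{n}}+\frac{C\log J}{n\wedge B}+\frac CB.
\]
Since $V(R)/n\ge(4\wedge\kappa)/(n\wedge B)$, the last two terms are of smaller order than
the first. Let $\gamma\to0$.

\paragraph{Lower bound.}
Let $f$ attain $V_S(R)$, with $\|f\|_\infty=1$ and $\E[\alpha f]>0$. Use the family of
Appendix~\ref{app:hard} with
\[
\theta^2:=\frac{2(1-3\gamma)\log J}{nG_f(R)}.
\]
By \eqref{eq:Glower}, $\theta\to0$. By \eqref{eq:gap}, a wrong choice costs
$\sqrt{8(1-3\gamma)V_S(R)\log J/n}$. In view of Lemma~\ref{lem:dual}, it suffices to show that,
for any sequence of protocols, the average probability of a correct choice tends to zero.

Let $\mathcal J$ be a uniform index, and let $P$ be the joint law of $\mathcal J$, the seed,
and a sample from $P_{\mathcal J}$. Write $e^{-c}$ for the probability of a correct choice.
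Suppose that $c$ stays bounded along a subsequence. Let $Q$ be $P$ conditioned on a correct
choice, so that $\KL(Q\|P)=c$. Put
\[
O:=(\omega,X^n,T^n),\qquad
\mathcal G_i:=\sigma(\mathcal J,O,M,S_{<i},Y_{<i}),\qquad
m_i:=\E_Q[Y_i\mid\mathcal G_i].
\]
Let $\rho_i$ be the $Q$-law of $S_i$ given $\mathcal G_i$. We establish three estimates.

\emph{(i) A correct choice requires predictable outcomes.}
Under $P$, the index $\mathcal J$ is independent of $(O,M)$. So its conditional entropy under
$Q$ satisfies $H_Q(\mathcal J\mid O,M)\ge\log J-c$. Under $Q$, it is a function of
$(O,M,Y^n)$. Therefore
\[
\log J-c\le I_Q(\mathcal J;Y^n\mid O,M)\le n\log2-H_Q(Y^n\mid\mathcal J,O,M)
\le\sum_i\E_Qk(m_i).
\]

\emph{(ii) Outcomes are predictable essentially only through $S_i$.}
Write $m_i=\theta\hat\tau_{\mathcal J}(X_i)\rho_i(f)+d_i$. The variables
$(\mathcal J,O,U^n,Y_{<i})$ determine $\mathcal G_i$. Given them, the $P$-mean of $Y_i$ is
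$\theta\hat\tau_{\mathcal J}(X_i)f(S_i)$. Jensen's inequality, Pinsker's inequality and the
chain rule for $\KL(Q\|P)$ thus give $\sum_i\E_Qd_i^2\le2c$. Since $k(m)\le m^2/2+m^4$,
$|d_i|\le2$ and $\theta\to0$, we eventually have
\[
k(m_i)\le\tfrac12(1+\gamma)\theta^2\rho_i(f)^2+Cd_i^2.
\]

\emph{(iii) The message says little about $S_i$.}
Under $P$, the pairs $(S_i,Y_i)$ are independent given $(\mathcal J,O)$, and $S_i$ has
conditional law $\mu_{T_i}$. Apply the chain rule in the order $S_1,Y_1,S_2,Y_2,\dots$ and
drop the outcome terms. This gives
\[
\sum_i\E_Q\KL(\rho_i\|\mu_{T_i})
\le\E_Q\KL\big(Q_{S^nY^n\mid\mathcal J,O,M}\,\big\|\,P_{S^nY^n\mid\mathcal J,O}\big)
\le c+H_Q(M)\le c+B.
\]
For a uniform $i$, the random distribution $\rho_i$ has mean $\bar\mu:=n^{-1}\sum_iQ_{S_i}$.
This need not equal $\mu$, so we correct it. The $S_i$ are i.i.d.\ under $P$, so
$\KL(\bar\mu\|\mu)\le c/n$. Since $\mathcal S$ is finite, $\chi^2(\bar\mu\|\mu)\le Cc/n$. In
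particular, $\mu':=(\mu-(1-\gamma)\bar\mu)/\gamma$ is eventually a distribution.

Form a splitting as follows. With probability $1-\gamma$, use $\rho_i$ for a uniform $i$.
With probability $\gamma$, draw a group from $\mu'$ and use $\mu'$ conditioned on that group.
The second part contributes a cost of at most
$\gamma\chi^2(\mu'\|\mu)\le\chi^2(\bar\mu\|\mu)/\gamma$. The total cost is therefore at most
$(B+Cc)/n=(1+o(1))R$. Since $G_f(R)/R$ is nonincreasing,
\[
\frac{1-\gamma}{n}\sum_i\E_Q\rho_i(f)^2\le(1+o(1))G_f(R).
\]

Combining (i)--(iii) with the choice of $\theta$ yields
\[
\log J\le(1+o(1))\frac{(1+\gamma)(1-3\gamma)}{1-\gamma}\log J+Cc.
\]
The fraction is less than $1$, $c$ is bounded and $J\to\infty$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:inter}}\label{app:inter}

\begin{lemma}\label{lem:inter}
In the family of Appendix~\ref{app:hard}, suppose that $f(\cdot,t)\in\mathcal F(\nu_t)$ for
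both $t$, that $\theta\|f\|_\infty\le1/2$, and that $\theta^2\le1/12$. Then, for every two-way
protocol, the law of the selector's observations under $P_j$ has divergence at most
$24\theta^2B$ from their law under $P_0$.
\end{lemma}
\begin{proof}
Condition on $(\omega,X^n,T^n)$, which has the same law under $P_j$ and $P_0$. Informations
are computed under $P_j$. The pairs $(U_i,Y_i)$ are independent across $i$. Each $Y_i$ is a
fair sign, because $f(\cdot,t)$ is centered. So $P_0$ is the product of the marginals of $U^n$
and $Y^n$ under $P_j$.

Each event $\{M=m\}$ is a product set in $(U^n,Y^n)$. Hence $U^n$ and $Y^n$ are independent
given $M$ under $P_0$. The chain rule gives
\[
I(U^n;Y^n)=\KL(P_j\|P_0)\ge\KL(P_j^{M,Y^n}\|P_0^{M,Y^n})+I(U^n;Y^n\mid M).
\]
The divergence in question is thus at most
\[
\Gamma:=I(U^n;Y^n)-I(U^n;Y^n\mid M)=I(U^n;M)-I(U^n;M\mid Y^n).
\]

\emph{Reduction to one unit.}
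Let $Z_i:=(M,U_{<i},Y_{>i})$. By the chain rule and independence across units,
\[
I(U^n;M)\le\sum_iI(U_i;Z_i),\qquad I(U^n;M\mid Y^n)\ge\sum_iI(U_i;Z_i\mid Y_i).
\]
The chain rule in reverse order gives $I(Y^n;M\mid U^n)\ge\sum_iI(Y_i;Z_i\mid U_i)$. Define
\[
\Gamma_i:=I(U_i;Z_i)-I(U_i;Z_i\mid Y_i),\qquad
B_i:=I(U_i;Z_i\mid Y_i)+I(Y_i;Z_i\mid U_i).
\]
Then $\Gamma\le\sum_i\Gamma_i$, $\sum_iB_i\le2B$ and $I(U_i,Y_i;Z_i)=\Gamma_i+B_i$.

Given $(U_{\le i},Y_{\ge i})$, the remaining inputs $U_{>i}$ and $Y_{<i}$ are independent, and
their laws do not depend on $(U_i,Y_i)$. By the product form of $\{M=m\}$, the likelihood of
$Z_i$ given $(U_i,Y_i)$ is a function of $(U_i,Z_i)$ times a function of $(Y_i,Z_i)$.

\emph{One unit.}
Drop the index $i$, and let $P$ be the law of $(U,Y,Z)$. Let $\bar P$ be the law obtained by
feeding independent $U$ and $Y$ into the same kernel. Then $dP/d\bar P=1\pm\theta fY$, and $U$
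and $Y$ are independent given $Z$ under $\bar P$. Expanding $I(U;Y)=\KL(P\|\bar P)$ by the
chain rule gives
\[
\Gamma_i=I(U;Y)-I(U;Y\mid Z)
=\KL(P_{UZ}\|\bar P_{UZ})+\KL(P_{YZ}\|\bar P_{YZ})-\KL(P_Z\|\bar P_Z).
\]
Put $a:=\bar\E[f\mid Z]$ and $b:=\bar\E[Y\mid Z]$. Bounding the first two divergences by
$\chi^2$ divergences, we get $\Gamma_i\le\theta^2\bar\E[f^2b^2+a^2]$.

Let $D:=\KL(\bar P_{U\mid Z}\|\bar P_U)$. By \eqref{eq:dv} and $b^2\le1\wedge2k(b)$,
\[
\bar\E[f^2b^2+a^2\mid Z]\le(2D+\log2)b^2+D\le3(D+k(b)).
\]
The $\bar P$-mean of $D+k(b)$ is $I_{\bar P}(U,Y;Z)$. Mutual information is concave in the
input law, and $P_{UY}\ge\frac12\bar P_{UY}$. Hence $I_{\bar P}(U,Y;Z)\le2I(U,Y;Z)$. We
conclude that $\Gamma_i\le6\theta^2(\Gamma_i+B_i)$, and so $\Gamma_i\le12\theta^2B_i$. Summing
over $i$ completes the proof.
\end{proof}

We now prove the theorem. Even with all variables observed,
\begin{equation}\label{eq:full}
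\KL(P_j\|P_0)=n\,\E k(\theta f)\le n\theta^2\E f^2.
\end{equation}
Take $f=\alpha$ and $\theta^2=\log J/(6nV_\infty)$. Lemma~\ref{lem:fano} gives regret at least
$\sqrt{V_\infty\log J/(24n)}$.

Next choose $t$ with $u_{1-t}\sqrt{\delta_t}\ge\sqrt\kappa/2$. Let $f$ vanish in group $1-t$,
and let $f(\cdot,t)\in\mathcal F(\nu_t)$ nearly attain $\delta_t$. By \eqref{eq:alpha}, we can
choose it, with the right sign, so that $\E[\alpha f]\ge0.99\sqrt\kappa/2$. Take
$\theta^2=\log J/(144B)$. Lemmas~\ref{lem:inter} and~\ref{lem:fano} give regret at least
$\frac{0.99}{48}\sqrt{\kappa\log J/B}$.

Both choices of $\theta$ tend to zero, so they are eventually admissible. By
Theorem~\ref{thm:price}, $\max\{V_\infty,n\kappa/B\}\ge V(B/n)/2$. The claim follows since
$0.99/(48\sqrt2)>1/70$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Put $x:=\log J$ and $z:=n\epsilon/x$. The symbols $\lesssim$ and $\gtrsim$ hide constants that
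depend only on $u$.

\paragraph{Upper bound.}
The regret is at most $9$, so assume $\psi<1$. For any weights, the excess risk is at most
\begin{equation}\label{eq:unif}
2\max_j|\mathcal R^W(\hat\tau_j)-\PEHE(\hat\tau_j)+\zeta|.
\end{equation}
Consider first the default weights $(2T_i-1)/u_{T_i}$, which replace $w_t$ by $1$ in
\eqref{eq:alpha} and need no message. By Pinsker's inequality, their bias is
$\lesssim1\wedge\sqrt\epsilon$. By \eqref{eq:max}, their expected maximal fluctuation is
$\lesssim\sqrt{x/n}$. This proves the bound if $B\le100x$ or $z\le1$.

Now assume $B>100x$ and $z>1$. Since $\psi<1$, we have $\epsilon x/B\le2$. Set
\[
q:=\frac B{4n\epsilon},\qquad L:=e^2\min\{z^{1/4},e^{\sqrt{\epsilon B}}\},\qquad
\bar w:=w_T(\pi)\wedge L.
\]
Run Algorithm~\ref{alg} with $K=\mathrm{Poisson}(q\bar w)$, $K_0=\mathrm{Poisson}(q)$ and
$\Theta=e^{B/2}$. The weight is \eqref{eq:alpha} with $Z/q$ in place of $w_T(\pi)$. Note that
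$\E\bar w\le1$ and $\E\varphi(\bar w)\le\E\varphi(w_T)\le\epsilon$. Under the ideal law, we
split \eqref{eq:unif} into three parts.

\emph{Truncation bias.} By \eqref{eq:phi},
\[
\E(w_T-L)_+\le\frac{2\epsilon}{\log L}\lesssim\frac\epsilon{\log(2+z)}+\sqrt{\frac\epsilon B}.
\]

\emph{Sampling error with the weights $\bar w$.} By \eqref{eq:phi},
$\E\bar w^2\le e^4+L\epsilon$. So \eqref{eq:max} bounds this part by a constant times
\[
\sqrt{\frac{(1+L\epsilon)x}n}+\frac{Lx}n\lesssim\sqrt{\frac xn}+\epsilon z^{-3/8}
\lesssim\sqrt{\frac xn}+\frac\epsilon{\log(2+z)}.
\]

\emph{Poisson noise.} Apply \eqref{eq:max} given the data, and then use Jensen's inequality
with $\E\bar w\le1$. This part is
$\lesssim\sqrt{x/(nq)}+x/(nq)\lesssim\sqrt{\epsilon x/B}$.

All three parts are $\lesssim\psi$. It remains to treat failure. Under the ideal law,
\[
\log\Lambda=\sum_i\{Z_i\log\bar w_i-q(\bar w_i-1)\}
\]
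has mean $nq\,\E\varphi(\bar w)\le B/4$. By \eqref{eq:phi} and $\varphi(\bar w)\le L\log L$,
its variance is at most
\[
nq\,\E[\bar w\log^2\bar w]+nq^2\,\E\varphi(\bar w)^2\lesssim B(\log L+qL\log L).
\]
Chebyshev's inequality and Lemma~\ref{lem:code} give
\[
P(\mathrm{fail})\lesssim\frac{\log L}B+\frac{L\log L}{n\epsilon}+e^{-B/2}
\lesssim\frac1B+\sqrt{\frac\epsilon B}+z^{-1/2}.
\]
After a failure the default weights are used. So this event contributes
\[
\lesssim\sqrt{x/n}+(1\wedge\sqrt\epsilon)P(\mathrm{fail})
\lesssim\sqrt{x/n}+\sqrt{\epsilon/B}\lesssim\psi.
\]

\paragraph{Lower bound.}
We apply Lemma~\ref{lem:fano} once for each term of $\psi$. In each case $P(T=1)=u$.

\emph{First term.} Take $\pi\equiv u$, $f=T$ and $\theta^2=\frac16(1\wedge(x/n))$. Then
$\E[\alpha f]=1$. By \eqref{eq:full}, the regret is $\gtrsim1\wedge\sqrt{x/n}$.

\emph{Second term.} Let $a:=\frac14\min\{1,\epsilon/\log(2+z)\}$ and $p:=x/n$. If $a\le p$,
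the previous bound is already $\gtrsim a$. Otherwise, let $\pi=P(T=1\mid\xi)$, where the binary
confounder $\xi$ equals $1$ with probability $p$ among controls and $a$ among treated units.
Since $a/p\le z$,
\[
\epsilon_0\le a\log(a/p)\le\epsilon,\qquad\epsilon_1\le-\log(1-a)\le2a\le\epsilon.
\]
Take $f=-\xi(1-T)$ and $\theta^2=1/6$. Then $\E f^2\le p$ and
$\E[\alpha f]=P(\xi=1)\ge ua$. By \eqref{eq:full}, the regret is $\gtrsim a$.

\emph{Third term.} Take one confounder as in Theorem~\ref{thm:price}, with $p_1$ chosen so
that both radii equal $\epsilon$. Let $f$ be the negative of \eqref{eq:witness} among controls,
and zero among treated units. Then $\E[\alpha f]=u\sqrt\epsilon$. Also,
$\|f\|_\infty^2\le\ell_1/(1-2p_1)\lesssim1+\epsilon$, because this ratio is bounded for
$p_1\ge1/4$ and is at most $4\epsilon$ for $p_1\le1/4$. Take
\[
\theta^2=c\min\Big\{\frac1{1+\epsilon},\ \frac x{B+x}\Big\}
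\]
with a small absolute constant $c$. Lemmas~\ref{lem:inter} and~\ref{lem:fano} give regret
$\gtrsim\theta\sqrt\epsilon\gtrsim1\wedge\sqrt{\epsilon x/(B+x)}$.

All three bounds hold for two-way protocols, and the largest of them is $\gtrsim\psi$. \qed

\subsection{Proof of Proposition~\ref{prop:reports}}\label{app:reports}

In the family of Appendix~\ref{app:hard}, the selector's observations $(X_i,T_i,Z_i,Y_i)$ are
i.i.d. Their divergence between $P_j$ and $P_0$ is at most $n\theta^2\E(\E[f\mid Z,T])^2$.

For the first claim, let $f$ attain $V_S(R)$ as in Appendix~\ref{app:exact}. The posterior of
$S$ given $(Z,T)$ is a splitting of cost at most $R$, so the divergence is at most
$n\theta^2G_f(R)$. Take $\theta^2=\log J/(6nG_f(R))$, which tends to zero.
Lemmas~\ref{lem:fano} and~\ref{lem:dual} give regret at least
$\sqrt{(1-5\gamma)V(R)\log J/(24n)}$. Choose $\gamma=1/125$.

For the second claim, take $f=\alpha-\E[\alpha\mid Z,T]$ and $\theta=1/\|f\|_\infty$. The
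divergence is zero, while $\E[\alpha f]=\E f^2>0$. Lemma~\ref{lem:fano} completes the proof.
\qed

\end{document}
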